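# Generalization in Continual Linear Classification on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test error of a linear classifier trained continually on jointly separable tasks. Such a learner reaches a solution that depends on the task ordering and need not have the maximal margin. We prove that this costs only a constant factor in worst-case sample complexity. For every ordering chosen independently of the data, and at all iterations simultaneously, training and test margin losses bound each other up to a term of order $(\kappa+\ln(1/\delta))/N$. Here $N$ is the total number of samples and $\kappa$ is the squared radius-to-margin ratio. With recurring tasks, the learner therefore attains the optimal high-probability rate recently proved for the offline SVM. An ordering chosen after seeing the data can lose a factor of $\ln(N/\kappa)$. We extend the guarantee to streams of fresh tasks and to finite regularization strengths.

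## 1 Introduction

A continual learner trains on one task at a time, and we hope that it keeps performing well on earlier ones. For linear classifiers on separable data, Evron et al. (2023) showed that weakly regularized continual learning reduces to a Sequential Max-Margin (SMM) scheme, which projects the current model onto the margin constraints of each new task. When tasks recur, SMM converges to a classifier that separates all the training sets. This limit depends on the ordering, and its norm is only guaranteed to be within a factor of 2 of the offline SVM's.

These results concern training data. We ask the corresponding statistical question, which to our knowledge has not been studied:

> *Does a continual learner need more samples than the offline SVM, and can it forget on test data what it retains on training data?*

The known tools leave a gap. The offline SVM has test error $O((\kappa+\ln(1/\delta))/N)$, which is optimal (Hanneke & Kontorovich, 2026). The norm guarantee for SMM yields a bound with an extra factor of $\ln(N/\kappa)$, and this factor is unavoidable for general large-margin classifiers (Grønlund et al., 2020; Larsen & Schalburg, 2025). We show that both rates occur for SMM.

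**Our Contributions**

- Under any ordering that is independent of the data, training forgetting and test forgetting bound each other at all times. The gap has no logarithmic factor and does not depend on the dimension, the number of tasks, or the number of iterations.
- When tasks recur, SMM has optimal sample complexity up to a constant factor.
- A cyclic ordering chosen after seeing the data can lose the entire logarithmic factor.
- On an infinite, adaptively chosen stream of fresh tasks, the sample-weighted *sum* of test errors is $O(\kappa+\ln(1/\delta))$.
- The guarantee extends to the regularized learner at any finite strengths, and to the empirical problem complexity. With a single task, the latter recovers the optimal SVM bound.

## 2 Setting

There are $T$ tasks. We absorb labels into samples by writing $x$ for $yx$, so $w$ errs on $x$ when $w^\top x\le0$. Task $m$ has a distribution $\mathcal D_m$ on $\mathbb R^D$ and a dataset $(x_i)_{i\in I_m}$ of $n_m$ samples from it. The sets $I_1,\dots,I_T$ partition $[N]$, and all $N$ samples are independent. A recurring task reuses its dataset.

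**Notation.** Norms are Euclidean, and $d(w,V)$ is the distance from $w$ to a set $V$. We write $x_i'$ for an independent copy of $x_i$. The feasible set of task $m$ is $\mathcal W_m=\{w: w^\top x_i\ge1\ \forall i\in I_m\}$, and the offline feasible set is $\mathcal W^\star=\bigcap_m\mathcal W_m$.

**Assumption 2.1 (Separability).** There are $R>0$ and $w^\star\in\mathbb R^D$ such that $\|x\|\le R$ and $w^{\star\top}x\ge1$ almost surely under every $\mathcal D_m$. The *problem complexity* is $\kappa=R^2\|w^\star\|^2\ge1$.

Section 5.3 removes this assumption.

**Definition 2.2 (Oblivious ordering).** An ordering $\tau:\mathbb N^+\to[T]$ is *oblivious* if it is fixed, or random and independent of the samples. It may depend on the distributions.

**Definition 2.3 (Quantities of interest).** For a level $b\in\mathbb R$ and a nonempty $I\subseteq[N]$, the test and training margin losses are
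$$
L_b(w;I)=\frac1{|I|}\sum_{i\in I}\Pr_{x_i'}\big(w^\top x_i'\le b\big),\qquad
\hat L_b(w;I)=\frac1{|I|}\sum_{i\in I}\mathbf 1\{w^\top x_i\le b\}.
$$
We omit $I$ when $I=[N]$.

Thus $L_0(w)$ is the sample-weighted test error over all tasks. For a previously seen task $m$, the two losses with $I=I_m$ measure its test and training forgetting.

## 3 Generalization of Sequential Max-Margin

We study the following scheme of Evron et al. (2023).

> **Scheme 1 (Sequential Max-Margin).** Set $w_0=0$. For $t\ge1$,
> $$w_t=\operatorname*{argmin}_{w\in\mathcal W_{\tau(t)}}\|w-w_{t-1}\|^2 .$$

**Theorem 3.1 (Test forgetting follows training forgetting).** Let $\tau$ be oblivious. Fix a nonempty $I\subseteq[N]$, a level $b\in\mathbb R$, and $g,\varepsilon,\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $t\ge0$,
$$
L_b(w_t;I)\le(1+\varepsilon)\,\hat L_{b+g}(w_t;I)+\frac{1365\,\kappa/g^2+9\ln(1/\delta)}{\varepsilon|I|}. \tag{1}
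$$
The same statement holds with $L$ and $\hat L$ exchanged.

The proof is in Appendix A. We have not optimized the constants.

The theorem allows iterates that have forgotten much of the data, and tasks with a single sample each. It also converts existing forgetting bounds into test guarantees. Evron et al. (2023) measure forgetting by $F_m(w)=\max_{i\in I_m}(1-w^\top x_i)_+^2$, and $F_m(w)<1/4$ implies $\hat L_{1/2}(w;I_m)=0$.

**Remark 3.2 (Differences from existing analyses).** The SVM solves one convex program that is symmetric in the samples. The Perceptron is a stable compression scheme of size at most $\kappa$. In general, an SMM iterate has neither property: it depends on the ordering and may depend on every sample.

We instead approximate the whole trajectory by "lazy" learners. The lazy learner with tolerance $\theta$ uses at most $\kappa/\theta^2$ samples and stays within squared distance $4\theta\kappa$ of SMM. We then apply a PAC-Bayes argument at all scales $\theta=2^{-j}$ at once. The lazy learner at one scale provides the prior for the samples first examined at the next, and the costs of the scales sum to $O(\kappa)$.

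## 4 Task Orderings

The proofs for this section are in Appendix B.

### 4.1 Recurring Tasks

A *pass* is an interval of iterations in which every task appears.

**Corollary 4.1 (Optimal test error).** Let $\tau$ be oblivious and visit every task infinitely often. Then $w_t$ converges to some $w_\infty\in\mathcal W^\star$, and with probability at least $1-\delta$,
$$
L_0(w_\infty)\le\frac{5460\,\kappa+9\ln(1/\delta)}{N}. \tag{2}
$$
On the same event, in any collection of disjoint passes, all but at most $8\kappa$ consist entirely of iterates satisfying the bound (2).

**Remark 4.2 (Optimality).** Vectors of squared norm $\lfloor\kappa\rfloor$ shatter $\lfloor\kappa\rfloor$ orthonormal points with unit margin. Hence, for $\kappa\ge2$, small $\delta$ and large $N$, every learner has worst-case error $\Omega((\kappa+\ln(1/\delta))/N)$ with probability at least $\delta$ (Blumer et al., 1989; Ehrenfeucht et al., 1989). This holds even if all tasks have the same distribution and are learned jointly.

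**Question.** Corollary 4.1 holds with high probability for each ordering. *Does it hold with high probability for all orderings at once?* It does not, even for cyclic orderings.

### 4.2 Adversarial Construction: Data-Dependent Orderings

**Proposition 4.3.** There are absolute constants $c,C>0$ with the following property. For every $\kappa\ge33$ and $N\ge C\kappa$, there is an instance with complexity $\kappa$ and $N$ samples in which, with probability at least $0.9$, some cyclic ordering converges to a point $w_\infty\in\mathcal W^\star$ with
$$
L_0(w_\infty)\ge c\,\frac{\kappa\ln(N/\kappa)}{N}.
$$

This rate is tight (Remark B.1). Since the factor-2 norm guarantee holds for every ordering, it cannot by itself explain Corollary 4.1.

*Table 1: Order of the worst-case test error at constant confidence, for $N\gg\kappa$.*

| Classifier | Test error | Source |
|---|---|---|
| Offline SVM | $\kappa/N$ | Hanneke & Kontorovich (2026) |
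| Worst offline solution of norm at most $2\lVert w^\star\rVert$ | $\kappa\ln(N/\kappa)/N$ | Grønlund et al. (2020); Larsen & Schalburg (2025) |
| SMM limit, oblivious ordering | $\kappa/N$ | Corollary 4.1 |
| SMM limit, data-dependent ordering | $\kappa\ln(N/\kappa)/N$ | Proposition 4.3, Remark B.1 |

## 5 Extensions

The proofs for this section are in Appendix C.

### 5.1 Streams of Fresh Tasks

Suppose that at each iteration an adversary sees the entire past and chooses a sample size $n_t$ and a distribution $\mathcal D_t$. All these distributions satisfy Assumption 2.1 with the same $w^\star$ and $R$. The learner draws $n_t$ fresh samples and performs one SMM step.

**Theorem 5.1 (Total test error of a stream).** With probability at least $1-\delta$,
$$
\sum_{t=1}^{\infty}n_t\Pr_{x\sim\mathcal D_t}\big(w_t^\top x\le0\big)\le576\,\kappa+9\ln(1/\delta).
$$

By Remark 4.2, one task can already contribute this much, up to a constant. With $n$ samples per task, the errors measured just after learning each of $k$ tasks average to $O((\kappa+\ln(1/\delta))/(nk))$. This is the rate of training on all $nk$ samples, although the learner stores none of them.

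### 5.2 Finite Regularization Strengths

Scheme 1 arises from the following learner as its regularization vanishes.

> **Scheme 2 (Regularized Continual Learning).** Set $w_0^{(\lambda)}=0$. Given strengths $\lambda_t>0$, for $t\ge1$,
> $$w_t^{(\lambda)}=\operatorname*{argmin}_w\sum_{i\in I_{\tau(t)}}e^{-w^\top x_i}+\frac{\lambda_t}2\big\|w-w_{t-1}^{(\lambda)}\big\|^2 .$$

**Theorem 5.2 (Arbitrary schedules).** Fix $k$ and $\lambda_1,\dots,\lambda_k>0$, let $\tau$ be oblivious, and put
$$
\Lambda=\max\Big\{1,\ \ln\sum_{t=1}^k\frac{R^2n_{\tau(t)}}{\lambda_t}\Big\}.
$$
Each inequality of Theorem 3.1 holds with probability at least $1-\delta$ for the vector $w_k^{(\lambda)}/\Lambda$.

For a constant strength $\lambda\to0$ we have $\Lambda\sim\ln(1/\lambda)$, the scale identified by Evron et al. (2023).

**Corollary 5.3.** Take any constant strength $\lambda>0$ and a fixed cyclic ordering. There is $p_0$, polynomial in $N$, $\kappa$ and $\lambda/R^2$, such that for each $p\ge p_0$ the iterate $w^{(\lambda)}_{pT}$ satisfies the bound (2) with probability at least $1-\delta$.

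### 5.3 Empirical Problem Complexity

When $\mathcal W^\star\ne\emptyset$, let $\hat\kappa=\max_i\|x_i\|^2\cdot\min_{w\in\mathcal W^\star}\|w\|^2$. This is the problem complexity as defined by Evron et al. (2023).

**Theorem 5.4.** Drop Assumption 2.1, let $\tau$ be oblivious, and fix $I,b,g,\varepsilon,\delta$ as in Theorem 3.1. With probability at least $1-\delta$, if $\mathcal W^\star\neq\emptyset$, then for all $t$,
$$
L_b(w_t;I)\le(1+\varepsilon)\hat L_{b+g}(w_t;I)+C\,\frac{\hat\kappa/g^2+\ln(1/\delta)}{\varepsilon|I|},
$$
where $C$ is an absolute constant.

The case $T=t=1$, $b=0$, $g=1/2$, $\varepsilon=1$ is the SVM bound of Hanneke & Kontorovich (2026) in $\mathbb R^D$.

## 6 Related Work

**Continual classification.** Later analyses of the setting of Evron et al. (2023) give forgetting rates under random orderings (Evron et al., 2025; Schliserman & Koren, 2026), the implicit bias of sequential gradient descent (Jung et al., 2025), and extensions to homogeneous networks (Schliserman et al., 2026). On the statistical side, Karpel et al. (2026) derive high-dimensional asymptotics for Gaussian features and fresh tasks. Pentina et al. (2015) give a PAC-Bayes bound with a square-root rate for tasks learned once each. Our bounds are distribution-free, have the optimal fast rate, and allow unlimited reuse of data.

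**Optimal margin bounds.** The classical bounds in terms of $\kappa$ are the mistake bound of Novikoff (1962) and the leave-one-out bound of Vapnik & Chervonenkis (1974). Theorem 5.1 has the cumulative form of the first and the $1/n$ rate of the second. Bousquet et al. (2020) removed the logarithm for stable compression schemes. Hanneke & Kontorovich (2021) used that approach to state optimal high-probability bounds for the SVM and the cyclic Perceptron. Their 2026 paper, the closest work to ours, proves the SVM bound by a deletion-counting argument. Those margin bounds concern one classifier that fits an i.i.d. sample. Ours covers entire trajectories, non-identical distributions and nonzero training loss. With one sample per task, it also covers the multi-pass Passive-Aggressive algorithm (Crammer et al., 2006).

**Borrowed techniques.** The inner loop of our lazy learner is the working-set method used for cutting planes and margin coresets (Tsochantaridis et al., 2005; Har-Peled et al., 2007). Its tracking estimate resembles the square-root stability of sweeping processes (Moreau, 1977). We use Gaussian posteriors for margins (Langford & Shawe-Taylor, 2002; McAllester, 2003) and priors that see a paired ghost sample (Catoni, 2007; Steinke & Zakynthinou, 2020). Audibert & Bousquet (2007) combined PAC-Bayes with chaining. Our chaining differs in that each scale is evaluated on its own adaptively revealed block of samples. The rounding in Theorem 5.2 is in the spirit of Maurey's sampling argument. Proposition 4.3 uses the coupon-collector mechanism of Auer & Ortner (2007) and Grønlund et al. (2020).

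## 7 Discussion and Future Work

Training forgetting is an accurate proxy for test forgetting in continual linear classification, provided that the ordering does not depend on the samples. Our lower bound uses an adversarial ordering, and we do not know whether natural data-dependent rules, such as revisiting the most forgotten task, also lose the logarithm. Our proofs use a fixed Euclidean metric, so Fisher-weighted regularization remains open as well.

---

## A Proofs for Generalization of Sequential Max-Margin (Section 3)

Except in the construction of Proposition 4.3, we rescale $x\mapsto x/R$, $w\mapsto Rw$ and $\lambda_t\mapsto\lambda_t/R^2$. Then $\|x\|\le1$ and $\|w^\star\|^2=\kappa$. We condition on oblivious orderings and treat them as fixed.

### A.1 Auxiliary Lemmas

**Definition A.1 (Probing procedure).** A *probe* is a pair $(i,H)$, where $i\in[N]$ and $H\subseteq\mathbb R^D$ is Borel. If $x_i\in H$, the probe is a *hit* and returns $x_i$. Otherwise it returns only "miss". A *probing procedure* is a deterministic, measurable algorithm that accesses the sample only through finitely many adaptively chosen probes, and outputs a finite nonempty subset of $\mathbb R^D$.

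The next lemma contains the main probabilistic argument. It assumes only that the samples are independent and lie in the unit ball.

**Lemma A.2 (Chaining over probing procedures).** Fix $I,b,g,\varepsilon$ as in Theorem 3.1. Let probing procedures $j=0,\dots,J$ have outputs $V_j$ and numbers of hits $h_j$. For any measurable function $\hat w$ of the sample, define
$$
\mathrm{Gap}=|I|\big(L_b(\hat w;I)-(1+\varepsilon)\hat L_{b+g}(\hat w;I)\big),
$$
$$
\mathrm{Cost}=\frac{12}{g^2}\sum_{j=0}^{J-1}(j+1)\,d^2(\hat w,V_j)+\sum_{j=0}^J\ln|V_j|+\sum_{j=0}^J8^{-j}h_j,
$$
with $\mathrm{Cost}=+\infty$ if $d(\hat w,V_J)\ge g/2$. Then
$$
\mathbb E\exp\big(\varepsilon\,\mathrm{Gap}/9-\mathrm{Cost}/3\big)\le1 .
$$
The same holds with $L$ and $\hat L$ exchanged.

*Proof.* For each $i$, draw two independent copies $z_i^0,z_i^1$ of $x_i$ and a uniform bit $\sigma_i$. Set $x_i=z_i^{\sigma_i}$ and $x_i'=z_i^{1-\sigma_i}$. Until the last step we condition on all the $z$'s.

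**Step 1: Each procedure reads few bits.** Say that a probe $(i,H)$ *opens* $i$ if $H$ contains $z_i^0$ or $z_i^1$. Any other probe is a miss regardless of $\sigma_i$. Procedure $j$ is therefore a decision tree that reads $\sigma_i$ when it first opens $i$. Let $O_j$ be the set of indices that it opens.

At a first opening, $\sigma_i$ is uniform given the procedure's past, so the probe is a hit with probability at least $1/2$. Since $e^{1/3}(1+e^{-1})/2<1$, the product of the factors $e^{1/3-\mathbf 1\{\text{hit}\}}$ over first openings is a supermartingale. Hence
$$
\mathbb E_\sigma\exp\big(|O_j|/3-h_j\big)\le1. \tag{3}
$$

**Step 2: A prior for each block.** Partition $[N]$ into the blocks $B_j=O_j\setminus\bigcup_{l<j}O_l$ for $0\le j\le J$, and the remainder $B_{J+1}$. For $1\le j\le J$, let $s_j=24j/g^2$ and
$$
\pi_j=\frac1{|V_{j-1}|}\sum_{v\in V_{j-1}}\mathcal N\big(v,s_j^{-1}\mathrm{Id}\big).
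$$
Let $\pi_{J+1}$ be uniform on $V_J$, and let $\pi=\pi_1\otimes\dots\otimes\pi_{J+1}$. Put $\eta=\varepsilon/3$ and
$$
\xi_i(u)=\mathbf 1\{u^\top x_i'\le b+g/2\}-(1+\varepsilon)\mathbf 1\{u^\top x_i\le b+g/2\}.
$$

For a fixed $u$, we have $\mathbb E_{\sigma_i}e^{\eta\xi_i(u)}\le1$. Indeed, if the two indicators agree, then $\xi_i(u)\le0$. Otherwise the expectation is
$$
\tfrac12\big(e^{\eta}+e^{-\eta(1+\varepsilon)}\big)=e^{-\eta\varepsilon/2}\cosh\big(\eta(1+\varepsilon/2)\big)\le e^{-\varepsilon^2/6+\varepsilon^2/8}\le1 .
$$

Run the procedures in the order $0,\dots,J$, and then read the bits of $B_{J+1}$. For $j\ge1$, draw $u_j\sim\pi_j$ just before stage $j$. This is possible because the bits already read determine $V_{j-1}$. The bit of an index $i\in B_j$ is first read during stage $j$, and at that moment it is uniform given the entire past, including $u_j$. The product of the factors $e^{\eta\xi_i(u_j)}$ is thus a supermartingale. The procedures do not use the $u_j$, so given $\sigma$ these vectors have joint law $\pi$. We conclude that
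$$
\mathbb E_\sigma Z\le1,\qquad\text{where}\quad Z=\mathbb E_{u\sim\pi}\exp\Big(\eta\sum_{j=1}^{J+1}\sum_{i\in B_j\cap I}\xi_i(u_j)\Big). \tag{4}
$$

**Step 3: Change of measure.** Fix $\sigma$ with $\mathrm{Cost}<\infty$. Let $\rho_j=\mathcal N(\hat w,s_j^{-1}\mathrm{Id})$ for $1\le j\le J$. Let $\rho_{J+1}$ be the point mass at an element of $V_J$ nearest to $\hat w$, and let $\rho$ be the product of these measures. Keeping only the nearest component of each mixture gives
$$
\mathrm{KL}(\rho\|\pi)\le\sum_{j=1}^J\frac{s_j}2d^2(\hat w,V_{j-1})+\sum_{j=0}^J\ln|V_j|=\mathrm{Cost}-\sum_{j=0}^J8^{-j}h_j .
$$

Define $G_i=\mathbf 1\{\hat w^\top x_i'\le b\}-(1+\varepsilon)\mathbf 1\{\hat w^\top x_i\le b+g\}$. We treat three kinds of blocks.

- For $i\in B_0$, we use $G_i\le1$.
- Let $i\in B_j$ with $1\le j\le J$. For $u\sim\rho_j$ and $\|x\|\le1$, each of the events $\pm(u-\hat w)^\top x\ge g/2$ has probability at most $\frac12e^{-s_jg^2/8}=\frac12e^{-3j}$. Therefore $\mathbb E_{\rho_j}\xi_i\ge G_i-\frac32e^{-3j}\ge G_i-8^{-j}$.
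- For $i\in B_{J+1}$, we have $\mathbb E_{\rho_{J+1}}\xi_i\ge G_i$, because $d(\hat w,V_J)<g/2$.

The Donsker–Varadhan inequality $\mathbb E_\rho f\le\ln\mathbb E_\pi e^f+\mathrm{KL}(\rho\|\pi)$, together with $|B_j|\le|O_j|$ and $\eta\le1/3$, now gives
$$
\eta\sum_{i\in I}G_i-\mathrm{Cost}\ \le\ \ln Z+\sum_{j=0}^J8^{-j}\big(|O_j|/3-h_j\big). \tag{5}
$$
This is trivially true when $\mathrm{Cost}=\infty$.

**Step 4: Averaging.** Divide (5) by 3. The right side becomes a combination of $\ln Z$ and the variables $|O_j|/3-h_j$, with nonnegative weights summing to at most $\frac13(1+\frac87)<1$. Put the remaining weight on the constant $0$. Convexity of the exponential, (3) and (4) yield
$$
\mathbb E_\sigma\exp\Big(\frac\varepsilon9\sum_{i\in I}G_i-\frac{\mathrm{Cost}}3\Big)\le1 .
$$
Now average over the $z$'s. Given the training sample, $\hat w$ and $\mathrm{Cost}$ are fixed, and $\sum_{i\in I}G_i$ has conditional mean $\mathrm{Gap}$. Jensen's inequality proves the claim. For the exchanged version, swap $x_i$ and $x_i'$ in the definitions of $\xi_i$ and $G_i$. ∎

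The next lemma is a standard potential argument for projections.

**Lemma A.3 (Total movement).** Let $v_0=0$, and let $v_t$ be the projection of $v_{t-1}$ onto $\{w:w^\top x_i\ge1\ \forall i\in A_t\}$, for arbitrary finite index sets $A_t$. By the KKT conditions, write
$$
\Delta_t=v_t-v_{t-1}=\sum_{i\in A_t}\alpha_{t,i}x_i,
$$
where $\alpha_{t,i}\ge0$, and $v_t^\top x_i=1$ whenever $\alpha_{t,i}>0$. Put $a_t=\sum_i\alpha_{t,i}$ and $\Psi_t=\|v_t-2w^\star\|^2$. Then
$$
\|\Delta_t\|^2+2a_t\le\Psi_{t-1}-\Psi_t,\qquad\sum_t\|\Delta_t\|^2\le\kappa,\qquad\sum_t\|\Delta_t\|\le\sum_ta_t\le2\kappa .
$$

*Proof.* For $c\in\{1,2\}$,
$$
\|v_{t-1}-cw^\star\|^2-\|v_t-cw^\star\|^2=\|\Delta_t\|^2+2\Delta_t^\top(cw^\star-v_t)\ge\|\Delta_t\|^2+2(c-1)a_t .
$$
Sum over $t$, and use $\|v_0-cw^\star\|^2=c^2\kappa$ and $\|\Delta_t\|\le a_t$. ∎

From now on, $a_t$ refers to the iterates $w_t$ of Scheme 1. We compare these iterates with a learner that ignores small violations.

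> **Scheme 3 (Lazy SMM with tolerance $\theta$).** Set $v_0=0$. At iteration $t$, start from $A=\emptyset$ and $v=v_{t-1}$.
> 1. Probe the indices of $I_{\tau(t)}\setminus A$ in increasing order, with $H=\{x:v^\top x<1-\theta\}$.
> 2. At the first hit, add its index to $A$. Let $v$ be the projection of $v_{t-1}$ onto $\{w:w^\top x_i\ge1\ \forall i\in A\}$, and return to step 1.
> 3. If there is no hit, set $v_t=v$.

**Lemma A.4 (One lazy iteration).** From any starting point $v_{t-1}$, iteration $t$ of Scheme 3 makes at most $\|v_t-v_{t-1}\|^2/\theta^2$ hits, and
$$
\|w_t-v_t\|^2\le\|w_{t-1}-v_{t-1}\|^2+2\theta a_t .
$$

*Proof.* Suppose that a hit on $i$ changes $v$ to $v'$. Then $\|v'-v\|\ge(v'-v)^\top x_i>\theta$. Since $v$ is the projection of $v_{t-1}$ onto a convex set containing $v'$,
$$
\|v'-v_{t-1}\|^2\ge\|v-v_{t-1}\|^2+\|v'-v\|^2\ge\|v-v_{t-1}\|^2+\theta^2 .
$$
This proves the first claim.

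For the second, let $r_t=w_t-v_t$, and let $\alpha_i$ and $\beta_i$ be the multipliers of the exact and lazy projections. If $\alpha_i>0$, then $w_t^\top x_i=1$ and $v_t^\top x_i\ge1-\theta$, so $r_t^\top x_i\le\theta$. If $\beta_i>0$, then $v_t^\top x_i=1\le w_t^\top x_i$, so $r_t^\top x_i\ge0$. Therefore
$$
\|r_t\|^2-\|r_{t-1}\|^2\le2r_t^\top(r_t-r_{t-1})=2\sum_i(\alpha_i-\beta_i)\,r_t^\top x_i\le2\theta a_t .\qquad∎
$$

### A.2 Main Result

*Proof of Theorem 3.1.* Fix a horizon $k$. Let $\hat w$ be the first of $w_0,\dots,w_k$ that maximizes $\mathrm{Gap}$. Put $K=\kappa/g^2\ge1$, and let $J$ be the least integer with $2^J>36K$. Then $2^J\le72K$.

Procedure $j$ runs Scheme 3 for $k$ iterations with $\theta=2^{-j}$. It keeps $v_0$, and it keeps each later iterate whose distance from the last kept one exceeds $\sqrt{\theta\kappa}$. The kept iterates form $V_j$.

Lemma A.3 applies to both trajectories. Combined with Lemma A.4, it gives $h_j\le4^j\kappa$ and $\|w_t-v_t\|^2\le4\theta\kappa$ for all $t\le k$. Every lazy iterate is within $\sqrt{\theta\kappa}$ of $V_j$, and the lazy path has length at most $2\kappa$. Hence
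$$
d^2(\hat w,V_j)\le9\cdot2^{-j}\kappa,\qquad|V_j|\le1+2\sqrt{2^j\kappa}\le18K .
$$
In particular, $d(\hat w,V_J)<g/2$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$,
$$
\mathrm{Cost}\le432K+\log_2(144K)\ln(18K)+2\kappa\le455K .
$$
The last step holds because $\log_2(144K)\ln(18K)/K$ is decreasing on $[1,\infty)$ and is below 21 at $K=1$.

By Lemma A.2 and Markov's inequality, $\varepsilon\,\mathrm{Gap}\le1365K+9\ln(1/\delta)$ with probability at least $1-\delta$. This is (1) for all $t\le k$. The failure events increase with $k$, so their union also has probability at most $\delta$. The exchanged statement is proved in the same way. ∎

## B Proofs for Task Orderings (Section 4)

*Proof of Corollary 4.1.* By Lemma A.3, the trajectory has length at most $2\kappa$, so it converges. Each closed set $\mathcal W_m$ contains infinitely many iterates, so $w_\infty\in\mathcal W^\star$.

Apply Theorem 3.1 with $I=[N]$, $b=1/4$, $g=1/2$ and $\varepsilon=1$. On the resulting event, $L_{1/4}(w_t)$ is at most the right side of (2) whenever $\hat L_{3/4}(w_t)=0$. If $\|w_t-w_\infty\|<1/4$, then $\hat L_{3/4}(w_t)=0$ and $L_0(w_\infty)\le L_{1/4}(w_t)$. This proves (2).

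At most $8\kappa$ disjoint passes have path length at least $1/4$. In any other pass, every iterate is at distance less than $1/4$ from every $\mathcal W_m$, so again $\hat L_{3/4}(w_t)=0$. ∎

*Proof of Proposition 4.3.* Put
$$
\gamma=(\kappa-1)^{-1/2},\quad q=\Big\lfloor\frac{\kappa-1}{32}\Big\rfloor,\quad n=\lfloor N/2\rfloor,\quad\mu=\tfrac12\ln(n/q),\quad M=\lceil n/\mu\rceil .
$$
For $C$ large enough, $3\le M\le\min\{n-1,\,2n/\mu\}$.

**The instance.** Let $e_0,\dots,e_M$ be orthonormal. There are three kinds of tasks:

- one *random* task, with $n$ samples drawn uniformly from $\{\gamma e_0+e_m:m\in[M]\}$;
- for each $m\in[M]$, a *decoy* task with the single deterministic sample $\gamma e_0-e_m/4$;
- one *anchor* task, with $N-n-M\ge1$ copies of $\gamma e_0$.

Assumption 2.1 holds with $w^\star=e_0/\gamma$ and $R^2=1+\gamma^2$, and $R^2\|w^\star\|^2=\kappa$.

**Many points are unseen.** Let $U$ count the $m\in[M]$ for which $\gamma e_0+e_m$ is not sampled. For $C$ large enough,
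$$
\mathbb EU=M(1-1/M)^n\ge Me^{-3n/(2M)}\ge\frac n\mu e^{-3\mu/2}=q\,\frac{(n/q)^{1/4}}\mu\ge40q .
$$
The indicators summed in $U$ are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $U\ge q$ with probability at least $0.9$. On this event, choose a set $Q$ of $q$ unseen indices. Order the cycle as follows: the decoys of $Q$, then the anchor, then all other tasks.

**The trajectory.** Write $s=\gamma\,w^\top e_0$ for the current iterate $w$. When the decoy $m\in Q$ arrives, $w^\top e_m=0$, so its margin is $s$. The projection adds $\alpha(\gamma e_0-e_m/4)$, where
$$
\alpha=\frac{1-s}{\gamma^2+1/16}\le16 .
$$
Each such step increases $s$ by at most $16\gamma^2$, so $0\le s\le16\gamma^2q\le1/2$ during these $q$ steps. Since $\gamma^2\le1/32$, each step has $\alpha\ge16/3$. The anchor then sets $s=1$, and the iterate becomes
$$
w=w^\star-\sum_{m\in Q}c_me_m,\qquad c_m\ge4/3 .
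$$
This vector has margin at least 1 on every decoy, on the anchor, and on every sampled point of the random task. It therefore equals $w_\infty$. It misclassifies $\gamma e_0+e_m$ for every $m\in Q$, so
$$
L_0(w_\infty)\ge\frac nN\cdot\frac qM\ge\frac{q\mu}{2N}.
$$
Finally, $q\ge(\kappa-1)/64$ and $n/q\ge N/\kappa$. ∎

**Remark B.1 (Tightness).** For any ordering, $\|w_t-w^\star\|\le\|w^\star\|$, and so $\|w_\infty\|^2\le4\kappa$. Suppose that $w_\infty\in\mathcal W^\star$ and $N\ge e\kappa$. Repeat Steps 2–4 of Lemma A.2 with $b=0$, $g=1/2$, $\varepsilon=1$ and the single block $[N]$. Use the prior $\mathcal N(0,s^{-1}\mathrm{Id})$ and the posterior $\mathcal N(w_\infty,s^{-1}\mathrm{Id})$, with $s=32\ln(N/\kappa)$. The divergence is at most $2s\kappa$, and the Gaussian deviations contribute at most $\frac32Ne^{-s/32}=\frac32\kappa$. This is the classical PAC-Bayes margin argument, and it gives $L_0(w_\infty)=O\big((\kappa\ln(N/\kappa)+\ln(1/\delta))/N\big)$ with probability at least $1-\delta$.

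## C Proofs for the Extensions (Section 5)

### C.1 Streams of Fresh Tasks

*Proof of Theorem 5.1.* Let $\mathrm{err}_t=\Pr_{x\sim\mathcal D_t}(w_t^\top x\le0)$, and use the notation of Lemma A.3 for $(w_t)$. Condition on the past $\mathcal F_{t-1}$, including the choice of $\mathcal D_t$ and $n_t$. We apply Lemma A.2 to the $n_t$ new samples, with $\hat w=w_t$, $b=0$, $\varepsilon=1$ and any $g<1$. Then $\mathrm{Gap}=n_t\,\mathrm{err}_t$.

Procedure $j$ performs one lazy iteration from $w_{t-1}$ with $\theta=2^{-j}$, and outputs only its result $v$. By Lemma A.4, $\|w_t-v\|^2\le2^{1-j}a_t$. Since $v$ is a projection onto a larger set than $w_t$ is, $\|v-w_{t-1}\|\le\|\Delta_t\|$, and so $h_j\le4^j\|\Delta_t\|^2$. As $a_t\le2\kappa$, a large deterministic $J$ ensures $d(w_t,V_J)<g/2$. Hence
$$
\mathrm{Cost}\le\frac{96a_t+2\|\Delta_t\|^2}{g^2}\le\frac{48(\Psi_{t-1}-\Psi_t)}{g^2}.
$$
Letting $g\uparrow1$, we obtain
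$$
\mathbb E\Big[\exp\big(n_t\,\mathrm{err}_t/9-16(\Psi_{t-1}-\Psi_t)\big)\,\Big|\,\mathcal F_{t-1}\Big]\le1 .
$$
Multiply over $t\le k$ and use $\Psi_0=4\kappa$ to get $\mathbb E\exp\big(\sum_{t\le k}n_t\,\mathrm{err}_t/9\big)\le e^{64\kappa}$. Monotone convergence and Markov's inequality complete the proof. ∎

### C.2 Finite Regularization Strengths

**Proof's idea.** Every sample now has a nonzero gradient, so none can simply be ignored. We round the slopes of the loss at random to multiples of $\theta$. The rounded losses vanish beyond a threshold, which makes a lazy learner possible again.

*Proof of Theorem 5.2.* The vector $\bar w_t=w_t^{(\lambda)}/\Lambda$ minimizes
$$
\sum_{i\in I_{\tau(t)}}\ell_t(w^\top x_i)+\tfrac12\|w-\bar w_{t-1}\|^2,\qquad\text{where}\quad\ell_t(s)=\frac{e^{-\Lambda s}}{\lambda_t\Lambda^2}.
$$
The choice of $\Lambda$ gives $\sum_{t\le k}n_{\tau(t)}\ell_t(1)\le1$.

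**Total movement.** Let $\varphi_t=-\ell_t'$ and $\alpha_{t,i}=\varphi_t(\bar w_t^\top x_i)$, and redefine $a_t=\sum_{i\in I_{\tau(t)}}\alpha_{t,i}$. Then $\bar w_t-\bar w_{t-1}=\sum_i\alpha_{t,i}x_i$. Convexity and $\ell_t\ge0$ give $\alpha_{t,i}(1-\bar w_t^\top x_i)\ge-\ell_t(1)$. Expanding squares as in Lemma A.3,
$$
\|\bar w_{t-1}-2w^\star\|^2-\|\bar w_t-2w^\star\|^2\ge2\sum_i\alpha_{t,i}\big(2-\bar w_t^\top x_i\big)\ge2a_t-2n_{\tau(t)}\ell_t(1).
$$
Summing over $t$ yields
$$
\sum_{t\le k}a_t\le2\kappa+1\le3\kappa. \tag{6}
$$

**Rounded losses.** Draw independent $\zeta_{t,i}\sim\mathrm{Unif}(0,1)$, independently of the sample, and define
$$
\tilde\varphi_{t,i}(s)=\theta\big\lfloor\varphi_t(s)/\theta+\zeta_{t,i}\big\rfloor,\qquad\tilde\ell_{t,i}(s)=\int_s^\infty\tilde\varphi_{t,i}(s')\,ds' .
$$
The variable $\tilde\varphi_{t,i}(s)$ has mean $\varphi_t(s)$ and variance at most $\theta\varphi_t(s)$. The function $\tilde\ell_{t,i}$ is convex, nonincreasing and nonnegative, has mean $\ell_t$, and has the subgradient $-\tilde\varphi_{t,i}(s)$ at $s$. With $c_{t,i}=\varphi_t^{-1}(\theta(1-\zeta_{t,i}))$, we have $\tilde\varphi_{t,i}\ge\theta$ on $(-\infty,c_{t,i}]$ and $\tilde\varphi_{t,i}=0$ on $(c_{t,i},\infty)$.

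Modify Scheme 3 in two ways. Probe index $i$ with $H=\{x:v^\top x<c_{t,i}-\theta\}$, and after a hit let $v$ minimize
$$
\Phi_A(w)=\sum_{i\in A}\tilde\ell_{t,i}(w^\top x_i)+\tfrac12\|w-v_{t-1}\|^2 .
$$
In the next two estimates, the sample is fixed and expectations are over $\zeta$.

**Number of hits.** Suppose that a hit on $i$ moves the minimizer by a distance $r$. By strong convexity, the old objective rises by at least $r^2/2$. The new loss contributes at least $\theta(\theta-r)_+$. So each hit raises the minimum, which starts at zero, by at least $\theta^2/2$. At the end of the iteration, strong convexity gives
$$
\Phi_A(v_t)+\tfrac12\|w^\star-v_t\|^2\le\Phi_A(w^\star)\le\sum_{i\in I_{\tau(t)}}\tilde\ell_{t,i}(1)+\tfrac12\|w^\star-v_{t-1}\|^2 .
$$
Summing over $t\le k$, the expected total number of hits is at most $(\kappa+2)/\theta^2\le3\kappa/\theta^2$.

**Tracking.** Put $r_t=\bar w_t-v_t$, $\tilde\alpha_i=\tilde\varphi_{t,i}(\bar w_t^\top x_i)$ and $\nu_t=\sum_i(\alpha_{t,i}-\tilde\alpha_i)x_i$. Optimality gives $v_t-v_{t-1}=\sum_i\beta_ix_i$, where $-\beta_i\in\partial\tilde\ell_{t,i}(v_t^\top x_i)$ for $i\in A$ and $\beta_i=0$ otherwise. Thus
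$$
r_t-(r_{t-1}+\nu_t)=\sum_i(\tilde\alpha_i-\beta_i)x_i .
$$
For $i\in A$, monotonicity of subgradients gives $(\tilde\alpha_i-\beta_i)\,r_t^\top x_i\le0$. For $i\notin A$ with $\tilde\alpha_i>0$, we have $\bar w_t^\top x_i\le c_{t,i}\le v_t^\top x_i+\theta$. As in Lemma A.4, it follows that
$$
\|r_t\|^2\le\|r_{t-1}+\nu_t\|^2+2\theta\sum_i\tilde\alpha_i .
$$
The iterates $\bar w_t$ do not depend on $\zeta$. Hence $\nu_t$ is a sum of independent centered vectors, is independent of $r_{t-1}$, and satisfies $\mathbb E\|\nu_t\|^2\le\theta a_t$. This gives $\mathbb E\|r_t\|^2\le\mathbb E\|r_{t-1}\|^2+3\theta a_t$, and by (6), $\mathbb E\|r_k\|^2\le9\theta\kappa$.

**Conclusion.** Take $J$ with $8^J\ge N$. For $j<J$, procedure $j$ runs the modified scheme with $\theta=2^{-j}$ and outputs $\{v_k\}$. Procedure $J$ probes every index with $H=\mathbb R^D$ and outputs $\{\bar w_k\}$. For each fixed $\zeta$, Lemma A.2 applies with $\hat w=\bar w_k$. For almost every sample,
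$$
\mathbb E_\zeta\,\mathrm{Cost}\le432\kappa/g^2+6\kappa+1\le455\kappa/g^2 .
$$
Since $\mathrm{Gap}$ does not depend on $\zeta$, Jensen's inequality lets us replace $\mathrm{Cost}$ by this bound. Markov's inequality finishes the proof as in Theorem 3.1. ∎

*Proof of Corollary 5.3.* Let $k=pT$. By Theorem 5.2 with $b=0$, $g=1/2$ and $\varepsilon=1$, it suffices to show that $\hat L_{1/2}(\bar w_k)=0$. Take $p$ so large that
$$
Q:=\lfloor p/(48\kappa)\rfloor\ge24\kappa\qquad\text{and}\qquad\Lambda=\ln(Np/\lambda)>4\ln(288\kappa^2N\Lambda).
$$
Both conditions hold beyond a polynomial threshold.

One cycle applies a fixed composition of proximal maps, which is nonexpansive. The displacement over cycle $l$ is therefore nonincreasing in $l$, and by (6) it is at most $3\kappa/l$. Also by (6), one of the last $Q$ cycles has $\sum_t a_t\le3\kappa/Q\le1/8$. All iterates of that cycle lie within $1/8+Q\cdot6\kappa/p\le1/4$ of $\bar w_k$.

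Let $s$ be the margin of a sample just after its visit in that cycle. Then $e^{-\Lambda s}/(\lambda\Lambda)\le3\kappa/Q$, so
$$
e^{\Lambda(1-s)}\le3\kappa N\Lambda p/Q\le288\kappa^2N\Lambda .
$$
Hence $s>3/4$, and the margin of this sample under $\bar w_k$ exceeds $1/2$. ∎

### C.3 Empirical Problem Complexity

*Proof of Theorem 5.4.* **Unknown norm.** First suppose that $\|x_i\|\le R$ almost surely for all $i$. Let Scheme 3 stop and output $\{0\}$ if its constraints become infeasible. Lemma A.2 does not use separability, and Lemmas A.3 and A.4 hold with any separator of the *sample* in place of $w^\star$.

The proof of Theorem 3.1 therefore shows the following for each fixed $\kappa\ge1$: with probability at most $\delta$, both $R^2\min_{w\in\mathcal W^\star}\|w\|^2\le\kappa$ holds and (1) fails for some $t$. Apply this for $\kappa=1,2,\dots$ with failure probabilities $2^{-\kappa}\delta/2$. We get the claimed bound, with probability at least $1-\delta/2$, with $R^2\min_{w\in\mathcal W^\star}\|w\|^2$ in place of $\hat\kappa$. The argument allows every sample to have its own distribution.

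**Unknown radius.** Order the pairs $(\|x_i\|,i)$ lexicographically, and let $(r,i^*)$ be the largest. If $r=0$, then $\mathcal W^\star=\emptyset$. Otherwise, condition on $i^*$ and $x_{i^*}$. The other samples remain independent, and $x_i$ follows its original law conditioned on $(\|x_i\|,i)<(r,i^*)$. The first part applies to these conditional laws with $R=r$, and gives a bound in terms of $\hat\kappa$.

Returning to the original laws increases $|I|\,L_b(w;I)$ by at most $1+Y(r,i^*)$ for every $w$, where
$$
Y(\omega)=\sum_{i=1}^N\Pr\big((\|x_i'\|,i)>\omega\big).
$$
For each fixed pair $\omega$, independence gives $\Pr((r,i^*)\le\omega)\le e^{-Y(\omega)}$. Since $Y$ is nonincreasing, $\Pr(Y(r,i^*)>y)\le e^{-y}$ for every $y$. Take $y=\ln(2/\delta)$, and use $\hat\kappa\ge1$ to absorb the additional terms into $C$. ∎
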